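# The stochastic complexity of a three layered neural network with quantized weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the prior has a density, the maximum pole $-\lambda$ of the zeta function gives the main term $\lambda\log n$ of the stochastic complexity. We ask what remains of this when the weights are stored in fixed-point arithmetic. For the tanh network with one input, $p$ hidden units and true function zero, we prove that the main term survives with $\kappa\log_2 n$ binary digits per weight if and only if $\kappa\ge\max\{1/4,\lambda/p\}$. For $p\ge4$ this is half of the classical precision. With fewer digits, wide networks go through a cascade of arithmetic phase transitions: on the grid of mesh $1/Q$, the coefficient of $\log n$ falls by $1/2$ each time $n$ passes $Q^4,Q^8,Q^{12},\dots$. We prove an explicit formula for the main term for all $n$ and $Q$ when $p\le4$. For every larger $p$ we prove it outside one window, in which $\log n/\log Q$ is of order $\sqrt p$.

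## 1 Introduction

Layered neural networks are non-regular statistical models, and their stochastic complexity is not given by counting parameters. By Watanabe [11], its main term for $n$ samples is $\lambda\log n$, where $-\lambda$ is the maximum pole of a zeta function. For the three layered network with one input and $p$ redundant hidden units, Watanabe [12] showed $\lambda\le\sqrt p/2$, and Aoyagi and Watanabe [1] found the exact value. Values and bounds for larger networks are given in [2, 8, 13]. All of these results concern priors with a density.

Aoyagi and Watanabe propose their value as a benchmark for marginal likelihoods computed by the MCMC method. A computer, however, holds each weight to finitely many digits. How many digits are needed before the marginal likelihood shows the maximum pole, and what does it show when there are fewer?

For a regular model the answer is the precision $n^{-1/2}$ familiar from Rissanen [9]. This precision is also sufficient for our network, by a Lipschitz estimate. For singular models, Urdshals et al. [10] give an informal volume argument on the related question of keeping the loss below $1/n$. It suggests $(\lambda/d)\log_2n$ digits for each of $d$ parameters, which here is about $(\log_2n)/(4\sqrt p)$. We know of no earlier determination of the stochastic complexity of this network on a coarse grid.

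In this paper we show that the answer is neither of these. It is $\frac14\log_2n$ for every $p\ge4$. The reason lies in the polynomials $\sum_m a_mb_m^{2j-1}$ to which [1] reduces the Kullback function. On the grid of mesh $1/Q$, the $j$-th polynomial takes values in $Q^{-2j}\mathbb Z$. Once $n>Q^{4j}$ it must essentially vanish, and further samples cost nothing in that direction.

The main difficulty is to show that the grid has no other effect. There are three obstacles.

- The set where the Kullback function is small is much thinner than the mesh, so sums cannot be replaced by integrals.
- Blowing-up does not preserve the grid.
- We must count solutions of a Diophantine system of degree about $2\sqrt p$, with the even degrees missing and only $p$ variables $b_m$.

Related systems of equations occur in Brandes and Wooley [4]; see also Wooley [14]. The critical number of variables in Vinogradov's mean value theorem [3] for our degree is about $4p$, so we argue differently. We pass to integer points near a random curve. Part 2 of the proof uses the triangle argument of Jarník [7] and the major arcs of Branton–Sargos and Huxley [5, 6]. Part 3 borrows three standard devices: restoring missing degrees, pigeonholing to a uniform tree, and spending a few variables on each scale as in Linnik's method. The points on each scale are chosen by their conditional variances.

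The result has two applications in learning theory. It tells how much precision a numerical test of $\lambda$ needs, since on too coarse a grid even an exact computation gives a smaller slope. It also gives the penalty that replaces $\lambda\log n$ in model selection for these quantized networks.

## 2 Stochastic complexity of a three layered neural network on a grid

Let $w=(a_1,\dots,a_p,b_1,\dots,b_p)$ and $f(x,w)=\sum_{m=1}^pa_m\tanh(b_mx)$. The output is $f(x,w)$ plus standard normal noise, and the true function is $0$. Let $\psi$ be a $C^\infty$ probability density with compact support and $\psi(0)>0$. The Kullback function is comparable to

$$K(w)=\sum_{j=1}^p\mu_j(w)^2,\qquad \mu_j(w)=\sum_{m=1}^pa_mb_m^{2j-1}.$$

Put $i_0=\lfloor\sqrt p\rfloor$. By [1] and [11],

$$\int e^{-nK}\psi\,dw\asymp n^{-\lambda}(\log n)^{\ell-1},\qquad \lambda=\frac{p+i_0^2+i_0}{4i_0+2},\tag{1}$$

where $\ell=2$ if $p=i_0^2$ and $\ell=1$ otherwise.

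For real $n\ge2$ and an integer $Q\ge2$, define

$$Z(n,Q)=Q^{-2p}\sum_{w\in Q^{-1}\mathbb Z^{2p}}e^{-nK(w)}\psi(w),\qquad F(n,Q)=-\log Z(n,Q).$$

The remark at the end transfers our results from $F$ to the stochastic complexity of an actual sample. Define $t$ by $\sqrt n=Q^t$, and put

$$Z^*(n,Q)=Q^{-p}+\sum_{r=0}^{i_0}n^{-\lambda+r/2}\,Q^{-r(r+1)}.$$

Constants implied by $\ll$ may depend on $p$, $\psi$ and the small parameters $\varepsilon,\eta$, but not on $n$ or $Q$.

**Main Theorem**

*For all $n$ and $Q$ we have $Z\gg Z^*$. For every $\varepsilon>0$ we have*

$$Z\ll\min(n,Q)^\varepsilon Z^*$$

*in each of the following cases.*

(a) $p\le4$.

(b) $t\le2+1/(40p)$.

(c) $t\le\frac14\sqrt p-1$.

(d) $t\ge8\sqrt p$.

**Corollary** *Let $Q=n^{\kappa+o(1)}$ with $\kappa>0$. Then, for every $p$,*

$$\frac{F(n,Q)}{\log n}\to\lambda\iff\kappa\ge\max\Big\{\frac14,\frac\lambda p\Big\}.$$

*The threshold is $1/2,\ 1/3,\ 5/18$ for $p=1,2,3$, and $1/4$ for $p\ge4$.*

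Indeed, at or above the threshold $Z^*=n^{-\lambda+o(1)}$ and (b) applies. Below it, either $Q^{-p}$ or the term $r=1$ exceeds $n^{-\lambda}$ by a power of $n$.

**Remark** In the range (c), and in the range (b) when $p\ge5$, the theorem reads

$$F=\Big(\lambda-\frac r2\Big)\log n+r(r+1)\log Q+o(\log n)\qquad(Q^{4r}\le n\le Q^{4r+4}).$$

So the first transition occurs for every $p\ge5$, and about $\sqrt p/8$ successive transitions are established for large $p$. In the range (d), $F\sim p\log Q$.

For $p\ge5$ we do not prove the upper bound in the window between these ranges, although we expect it to hold. Since $F$ increases with $n$, its value at the lower end of the window still gives $F\asymp p\log Q$ there for large $Q$, with absolute constants.

### Proof of Main Theorem : Part 1

We first prove the lower bound. Put $h_*=n^{-1/(4i_0+2)}$. For $h>0$,

$$\min_{k\in\{i_0,i_0+1\}}n^{-k/2}h^{p-k^2}\le n^{-\lambda}.\tag{2}$$

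Indeed, both expressions equal $n^{-\lambda}$ at $h=h_*$, the first is nondecreasing in $h$, and the second is decreasing.

The points with $b=0$ give $Z\gg Q^{-p}$. If $Qh_*<1$, the $r$-th term of $Z^*$ is at most $Q^{-p-(i_0-r)^2-i_0}$, and we are done.

Suppose $Qh_*\ge1$, and take $d>0$ with $\psi\gg1$ on $[-d,d]^{2p}$. Fix one of the $\gg(Qh_*)^p$ grid points $b$ with all $|b_m|\le dh_*$. Classify the grid points $a\in[0,d]^p$ by the values $\mu_j\in Q^{-2j}\mathbb Z$ for $j\le r$ and $\lfloor\sqrt n\mu_j\rfloor$ for $r<j\le i_0$. The number of classes is

$$\ll Q^{r(r+1)}n^{(i_0-r)/2}h_*^{i_0^2}.$$

Subtract one member of the largest class from all its members. The resulting points satisfy $nK\ll1$, because $\mu_j$ is linear in $a$, and $|\mu_j|\ll n^{-1/2}$ holds automatically for $j>i_0$. Hence $Z\gg h_*^{p-i_0^2}n^{(r-i_0)/2}Q^{-r(r+1)}$, which is the $r$-th term.

We turn to the upper bound. If $t\le1$, then $nK(w')\le2nK(w)+O(1)$ for $w'$ in the grid cell of $w$, since $\sqrt K$ is locally Lipschitz. So the bound follows from (1), applied to a prior with larger support.

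Put $t_0=\min\{2,p/(2\lambda)\}$. It equals $1,\ 3/2,\ 9/5$ for $p=1,2,3$, and $2$ for $p\ge4$. Since $Z$ decreases with $n$, it suffices to treat $t\le t_0$ in case (a), and to prove $Z\ll Q^{-p+\varepsilon}$ at $t=8\sqrt p$ in case (d). Thus we may assume that $p\ge2$, that $1\le t\le8\sqrt p$, and that $Q$ is large. We write $U\lesssim V$ if $U\ll Q^\varepsilon V$ for every $\varepsilon>0$.

Let $\xi_0,\xi_1,\dots$ be independent centered normal variables of variance $1/(2\pi^2)$. For a finite set $\mathcal E$ of exponents put

$$X_{\mathcal E}(b)=\sqrt n\sum_{e\in\mathcal E}\xi_eb^e,\qquad X=X_{\{1,3,\dots,2p-1\}}.$$

Then $e^{-nK(w)}=\mathbb E\prod_me^{2\pi ia_mX(b_m)}$.

Let $\psi$ be supported in $[-C,C]^{2p}$. Choose a Schwartz function $\phi\ge0$ with $\phi\ge1$ on $[-C,C]$ and with $\hat\phi$ supported in $[-1,1]$. Poisson summation gives

$$Q^{-1}\sum_{a\in Q^{-1}\mathbb Z}\phi(a)e^{2\pi iaX}=\sum_{k\in\mathbb Z}\hat\phi(kQ-X).$$

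This is bounded, and vanishes unless $\operatorname{dist}(X,Q\mathbb Z)\le1$. Therefore

$$Z\ll\mathbb E\Big(Q^{-1}\#\{b\in Q^{-1}\mathbb Z:\ |b|\le C,\ \operatorname{dist}(X(b),Q\mathbb Z)\le1\}\Big)^p.$$

The point $b=0$ contributes $O(Q^{-p})$, and $X$ is odd. The positive grid points are covered by $O(\log Q)$ intervals $I_0$, each of some length $h_0=Q^{-\alpha}$ with $0\le\alpha\le1$, and with $b\asymp h_0$ on $I_0$. Fix one of them and put

$$S=\{b\in I_0\cap Q^{-1}\mathbb Z:\ \operatorname{dist}(X(b),Q\mathbb Z)\le1\}.$$

It remains to prove

$$\mathcal M:=\mathbb E(|S|/Q)^p\lesssim Z^*,\tag{3}$$

with $Q^{-p}$ in place of $Z^*$ in case (d).

Call $\mathcal E$ *admissible* if its odd elements are less than $2p$ and its even elements are at most $t-1$. Let $b_1,\dots,b_v$ be a list of grid points of $I_0$, of bounded length, with repetitions allowed. Put $Y_m=X_{\mathcal E}(b_m)+\zeta_m$ with independent standard normal $\zeta_m$, and

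$$\sigma_m^2=\operatorname{Var}(Y_m\mid Y_1,\dots,Y_{m-1})\ge1.$$

Note that $\prod_m\sigma_m^2=\det\operatorname{Cov}(Y)$.

**Lemma 2.1** *Let $\mathcal E$ be admissible.*

(i) *We have*
$$\mathbb P(b_1,\dots,b_v\in S)\ll\prod_{e\in\mathcal E,\ e\text{ even}}Q^{1+e-e\alpha}\ \prod_{m=1}^v\min(Q,\sigma_m)^{-1}.$$

(ii) *If $\mathcal E\supset\{1,3,\dots,2v-1\}$ and the points have mutual distances $\gg Q^{-\gamma}$, then $\sigma_j\gg Q^{t-j\alpha-(j-1)\gamma}$.*

*Proof* (i) Consider the event that all $|\zeta_m|\le1$ and that, for each even $e\in\mathcal E$, the number $\sqrt n\xi_e$ is within $Q^{e\alpha}$ of $Q^{e+1}\mathbb Z$. This event is independent of $X$ and has probability $\gg\prod Q^{-(1+e-e\alpha)}$. On it, the even part of $X_{\mathcal E}(b_m)$ is within $O(1)$ of $Q\mathbb Z$, because $Q^{e+1}b_m^e\in Q\mathbb Z$.

Condition on the $\xi_e$ with $e\notin\mathcal E$. If the event occurs and all $b_m\in S$, then each $Y_m$ is within $O(1)$ of a prescribed translate of $Q\mathbb Z$. Given $Y_1,\dots,Y_{m-1}$, this has probability $\ll Q^{-1}+\sigma_m^{-1}$.

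(ii) The polynomial $b\prod_{l<j}(b^2-b_l^2)$ has bounded coefficients and vanishes at $b_1,\dots,b_{j-1}$. So the component of $\xi$ along its coefficient vector is independent of $Y_1,\dots,Y_{j-1}$. Its absolute value at $b_j$ is $\gg Q^{-j\alpha-(j-1)\gamma}$. ∎

### Proof of Main Theorem : Part 2

For cases (a) and (b) we need three lemmas.

Let $g$ be a real polynomial of degree less than $2p$, considered on an interval $I$. A point $(B,B')\in\mathbb Z^2$ with $B\in I$ is *near* if $|g(B)-B'|\le1/Q$. An *arc* is a segment that joins two near points and stays within vertical distance $1/Q$ of the graph. If its horizontal length is $l$ and its slope has denominator $q$, its *size* is $l/q$. The first lemma is a variant of the estimates in [5, 6].

**Lemma 2.2** *Suppose $|I|\le Q$, $1\le V\le Q^{1/3}$ and $|g''|\le V^{-3}$ on $I$. If every arc has size at most $A$, the number of near points is $\ll(|I|/V+A+1)\log Q$.*

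*Proof* Divide $I$ into $O(\log Q)$ intervals, on each of which either $\tau\le|g''|\le2\tau$ for some $\tau$, or $|g''|\le\tau=Q^{-3}$. Work on one of them, $I'$. In both cases every arc in $I'$ satisfies $\tau l^2\ll1/Q$.

Let $c>0$ be a small constant. Three near points over an interval of length $cV$ span a triangle of area $O(c)<1/2$, so they are collinear. Call a line *rich* if $q\le V$ and it carries an arc in $I'$. The set on which a line is within $1/Q$ of $g$ has $O(1)$ components, so a line without an arc contains $O(1)$ near points. Thus all but $O(|I'|/V+1)$ near points lie on rich lines.

A rich line whose longest arc has length $l$ contains $O(l/q)$ near points. Put $D=cl(Q/q)^{1/2}$. At points of $I'$ within distance $D$ of that arc, the line differs from $g$ by at most

$$\frac{1+2D/l}{Q}+\tau(D+l)^2\le\frac1{2q}.$$

Integer points off the line have vertical distance at least $1/q$ from it. So all near points in this neighborhood lie on the line.

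Take two rich lines with $D_1\ge D_2$. One endpoint of the second arc is off the first line, and $l_2\le D_2/2$ for large $Q$. Hence the two arcs are at least $D_1/2$ apart. If there are at least two rich lines, it follows that $\sum D\ll|I'|$, so they contain $O(|I'|Q^{-1/2})$ near points in total. A single rich line contains $O(A)$. ∎

We apply this to $g(B)=X(B/Q)/Q$ on $QI_0$, whose near points correspond to $S$. Let $A$ be the largest size of an arc, or $0$ if there is none. In this part we restrict all expectations to the event that the $\xi_e$ occurring in $X$ satisfy $|\xi_e|\le\log Q$. Its complement has probability $O(Q^{-p})$. On this event,

$$|g'|\ll Q^{t-2}\log Q,\qquad|g''|\ll Q^{t-3}\log Q.$$

**Lemma 2.3** $\ \mathbb E(A/Q)^p\lesssim(1+Q^{t-2})\,n^{-\lambda}\le Z^*$.

*Proof* Consider arcs with denominator $q$ and $h\le l/Q<2h$, where $h$ is a power of $2$. Then $h\le h_0$ and $q\le2Qh$. In the variable $b$, such an arc covers one of $O(h_0/h)$ fixed intervals $I$ of length $h/2$. On $I$,

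$$|X(b)-Q(l_1Qb+l_0)/q|\le1$$

for some integers $l_0,l_1$. By the bound on $g'$, there are $\lesssim q(1+Q^{t-2})$ choices of $l_1$.

Fix $I,q,l_1$. We claim that, for every $1\le k\le p$, the probability that some $l_0$ works is

$$\ll(h/h_0)\,n^{-k/2}h^{-k^2}.\tag{4}$$

Since the degree is bounded, $|X'-l_1Q^2/q|\ll1/h$ on $I$. The values of $X'$ at $k$ equally spaced points of $I$ depend on $\xi_1,\xi_3,\dots,\xi_{2k-1}$ through a matrix of Vandermonde type, with determinant $\gg n^{k/2}(h_0h)^{k(k-1)/2}$. So the probability is

$$\ll n^{-k/2}h^{-k^2}(h/h_0)^{k(k-1)/2},$$

which proves (4) for $k\ge2$.

For $k=1$, fix all coefficients except $\xi_1$. The condition on $X'$ confines $\xi_1$ to an interval of length $O(1/(\sqrt nh))$. Along it, the value of $X$ at a given point of $I$ moves by $O(h_0/h)=O(Q/q)$. So only $O(1)$ values of $l_0$ occur, and each has probability $O(1/(\sqrt nh_0))$. This proves (4).

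Summing over the arcs gives

$$\mathbb E(A/Q)^p\lesssim(1+Q^{t-2})\sum_{q\le2Q}q^{1-p}\sum_h\min_kn^{-k/2}h^{p-k^2}.$$

Now apply (2), noting that $i_0+1\le p$. ∎

**Lemma 2.4** *For $z\ge0$ put*

$$W(z,t)=\max_{0\le k\le p}W_k,\qquad W_k=pz+\frac{p-k}3+\sum_{j=1}^k\min\{1,\ t-(2j-1)z\}.$$

*Then $W(z,t)\ge2\lambda t$ for $0<t\le t_0$. If $p\ge5$, then $W(z,2)\ge4\lambda+1/40$.*

*Proof* For $0<s\le1$ we have $W(sz,st)\ge sW(z,t)$, so we may take $t=t_0$.

Let $p\le4$, so that $2\lambda t_0=p$. For $z\ge2/3$ take $k=0$. Each $W_k$ is concave in $z$, so for $z\le2/3$ it suffices to check the endpoints in the following table.

| $p$ | interval of $z$ | $k$ | $W_k$ at the endpoints |
|---|---|---|---|
| 2 | $[0,1/2]$ | 2 | $2,\ 2$ |
| 2 | $[1/2,2/3]$ | 1 | $7/3,\ 5/2$ |
| 3 | $[0,3/10]$ | 3 | $3,\ 31/10$ |
| 3 | $[3/10,2/3]$ | 2 | $47/15,\ 47/15$ |
| 4 | $[0,1/5]$ | 4 | $4,\ 22/5$ |
| 4 | $[1/5,1/3]$ | 3 | $62/15,\ 4$ |
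| 4 | $[1/3,2/3]$ | 2 | $4,\ 13/3$ |

Let $p\ge5$. We have $2\lambda\le\sqrt p$, since $(\sqrt p-i_0)(\sqrt p-i_0-1)\le0$. Write $W_k=ps+g_k(z)$ with $s=z+1/3$. Then $g_k$ does not depend on $p$.

If $z\ge1/6$, the case $p=4$ gives
$$W\ge4+\frac{p-4}2=2\sqrt p+\frac{(\sqrt p-2)^2}2\ge2\sqrt p+\frac1{40}.$$
On $[0,1/6]$, the concave function $g_5-1/s$ has endpoint values $1/3$ and $2/3$. So there $W_5\ge ps+1/s+1/3\ge2\sqrt p+1/3$. ∎

We now prove (3). Fix a small $\eta>0$. By Lemma 2.3, the event $|S|\le Q^{2\eta}(A+1)$ contributes $\lesssim Q^{2p\eta}Z^*$.

Outside this event, consider the intervals of length at least $1/Q$ obtained from $I_0$ by repeated bisection. Choose one, $I$, that maximizes $|S\cap I|/|I|^\eta$. Put $|I|=Q^{-\gamma}$ and $\nu=|S\cap I|$. Then

$$\nu\ge Q^{-\eta}|S|\ge Q^\eta(A+1).$$

After a fixed number $j$ of further bisections, each piece contains at most $2^{-j\eta}\nu$ points. Taking $j$ large, we see that for each $k\le p$ the set $S\cap I$ contains $\gg\nu^k$ lists of $k$ points with mutual distances $\gg|I|$.

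Put $u=\min(1,3-t)/3$. Lemma 2.2 on $QI$, with $V=Q^u/\log Q$, gives $\nu\lesssim Q^{1-\gamma-u}$. Hence

$$(\nu/Q)^p\lesssim Q^{-(p-k)(\gamma+u)-k}\ \#\{\text{such lists in }S\cap I\}.$$

Sum over the $Q^{\gamma-\alpha}$ intervals of this length, and take expectations using Lemma 2.1 with $\mathcal E=\{1,3,\dots,2p-1\}$. The result is $\lesssim Q^{-E}$, where

$$E=(p-1)\gamma+\alpha+(p-k)u+\sum_{j=1}^k\min\{1,\ t-j\alpha-(j-1)\gamma\}.$$

Put $z=(\alpha+\gamma)/2$. Since $\alpha\le\gamma$, we have $(p-1)\gamma+\alpha\ge pz$ and $j\alpha+(j-1)\gamma\le(2j-1)z$. If $t\le t_0$, Lemma 2.4 therefore gives a $k$ with $E\ge2\lambda t$. If $p\ge5$ and $0\le t-2\le1/(40p)$, it gives a $k$ with

$$E\ge4\lambda+\frac1{40}-\frac p3(t-2)\ge2\lambda t,$$

because $p/3+2\lambda\le p$. Now $Q^{-2\lambda t}=n^{-\lambda}$, there are $O(\log Q)$ lengths, and $\eta$ is arbitrary. This proves (a) and (b).

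### Proof of Main Theorem : Part 3

For cases (c) and (d), let $p\ge5$. Fix a small $\eta>0$, and put $M=\lceil Q^\eta\rceil$ and $h_i=h_0M^{-i}=Q^{-\gamma_i}$. Let $L$ be the largest integer with $h_L\ge1/Q$. The constants in exponents $O(\eta)$ below depend only on $p$.

Divide $I_0$ into $M^i$ equal intervals, said to be of *level* $i$. For $i<L$, a *pool* of level $i$ at $b_0\in I_0$ is a set of $N$ grid points in the level $i$ interval containing $b_0$, with mutual distances at least $h_{i+1}$.

For an admissible set $\mathcal E=\{e_1<\dots<e_N\}$ with $N\le p$, put

$$G_s(\gamma)=\sum_{j=1}^N\big(s-e_j\alpha-(j-1)(\gamma-\alpha)\big)_+,$$

where $y_+=\max(y,0)$. As a function of $\gamma$, this has Lipschitz constant $\binom N2$.

**Lemma 2.5** *Let $L'\le L$ and $\emptyset\ne\mathcal B\subset\{0,\dots,L'-1\}$. Put $\gamma=\gamma_{L'}$ and $\beta=|\mathcal B|\log_QM$. Suppose a pool at $b_0$ is given for each level in $\mathcal B$. Then one can form from the pools a list of at most $Nt+1$ points with $\sigma_m>Q$, followed by $N$ points with $\sigma_m\le Q$, such that*

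$$\prod_m\min(Q,\sigma_m)\ge Q^{H-O(\eta)},\qquad H=G_t(\alpha)-G_{t-1}(\gamma)-\binom N2(\gamma-\alpha-\beta).$$

*Proof* For $P$ in the span of the $b^e$, $e\in\mathcal E$, put $T_iP=(h_i^jP^{(j)}(b_0))_{0\le j<N}$. For a pool of level $i$ we have

$$M^{-N}|T_iP|\ll\max_{b\in\text{pool}}|P(b)|\ll|T_iP|.\tag{5}$$

To see this, rescale so that $h_0=1$. By Descartes' rule, a nonzero $P$ has fewer than $N$ positive zeros counted with multiplicity. By compactness, the coefficients of $P$ are therefore bounded by a constant times $|T_0P|$. Taylor's formula now gives the right inequality.

For the same reason, the coefficients are bounded by a constant times the largest of the Newton divided differences of orders $0,\dots,N-1$ on the pool. The difference of order $j$ is $\ll(M/h_i)^j\max_{\text{pool}}|P|$. Newton's interpolation formula with remainder gives the left inequality.

Next, the matrix of $\xi\mapsto T_iX_{\mathcal E}$ is

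$$\operatorname{diag}\big((h_i/h_0)^{j-1}\big)\ U\ \operatorname{diag}\big(\sqrt n\,h_0^{e_j}\big),$$

where $U$ is the Wronskian matrix of the monomials at $b_0/h_0$. The entries of $U$ are bounded and its leading principal minors are $\gg1$. Comparing the largest minors of each order, we find that the principal standard deviations of $T_iX_{\mathcal E}$ are

$$\asymp Q^{t-e_j\alpha-(j-1)(\gamma_i-\alpha)},\qquad1\le j\le N.\tag{6}$$

Go through $\mathcal B$ from the finest level to the coarsest. At each level, as long as some point of the pool would have $\sigma>Q$, append it to the list. A repeated point has $\sigma\le\sqrt2$, so at most $N$ points are appended per level. If $v$ points are appended in all, then $Q^v\le\prod\sigma_m\ll Q^{Nt}$, since $X_{\mathcal E}$ has only $N$ coefficients. Thus $v\le Nt+1$.

Finally append the whole of the coarsest pool, say of level $i$. These points have $\sigma\le Q$. The covariance determinant of the whole list is at least that of its last $N$ entries. So (5) and (6) give

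$$\log_Q\prod_m\sigma_m\ge G_t(\gamma_i)-O(\eta)\ge G_t(\alpha)-\binom N2(\gamma_i-\alpha)-O(\eta).\tag{7}$$

It remains to bound the excess $\sum_m\log_Q(\sigma_m/Q)$ over the first $v$ points. At the finest level $i\in\mathcal B$, by (5) and (6), the excess is at most

$$G_{t-1}(\gamma_i)+O(\eta)\le G_{t-1}(\gamma)+\binom N2(\gamma-\gamma_i)+O(\eta).\tag{8}$$

Let $i>i'$ be consecutive levels of $\mathcal B$. When level $i$ is finished, (5) shows that the conditional covariance of $T_iX_{\mathcal E}$ is $\ll(M^NQ)^2$ times the identity. Also $T_{i'}=\operatorname{diag}(1,\omega,\dots,\omega^{N-1})T_i$ with $\omega=h_{i'}/h_i$. So, again by (5), if $j$ points are appended at level $i'$, the product of their $\sigma$'s is $\ll(M^NQ)^j\omega^{\binom N2}$. Their excess is at most

$$\binom N2(i-i'-1)\log_QM+O(\eta).\tag{9}$$

The error in (9) arises only at levels where a point is appended, hence at most $Nt+1$ times. The gaps in (7), (8) and (9) add up to at most $\gamma-\alpha-\beta+O(\eta)$. Subtracting the excess from (7) proves the lemma. ∎

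Call a nonempty set $S'\subset S$ *uniform of type* $(d_0,\dots,d_{L-1})$ if it has at most one point in each interval of level $L$, and each interval of level $i<L$ that meets $S'$ has exactly $d_i$ children that meet $S'$.

Every nonempty $S$ has a uniform subset with $|S|\le Q^{O(\eta)}|S'|$ and all $d_i$ powers of $2$. To find it, first keep one point in each occupied interval of level $L$. Then, for $i=L-1,\dots,0$, group the intervals of level $i$ by the dyadic size of their number of surviving children, keep the heaviest group, and trim to a power of $2$. The first step loses a factor $O(M)$, and each later step loses $O(\log Q)$.

There are $\lesssim1$ types, so we may fix one. Write $|S'|=\prod d_i=Q^\theta$, and let $\rho_i=(Qh_i)^{-1}\prod_{l\ge i}d_l$ be the density of $S'$ in an occupied interval of level $i$. Then

$$\rho_i\ge\rho_0=Q^{-u},\qquad u:=1-\alpha-\theta\ge0,\qquad Q\rho_i\ge\max(Q^\theta,Q^{\gamma_i}).\tag{10}$$

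Call level $i$ *broad* if $d_i\ge2p$. Since $d_i\le M$, the number of broad levels times $\log_QM$ is at least $\theta-O(\eta)$. A type with no broad level contributes at most $Q^{-p+O(\eta)}$ to $\mathcal M$, so we assume there is one.

**Lemma 2.6** *Let $N\le p$. Suppose that from every system of pools at a common point, one for each broad level, one can extract points $b_1,\dots,b_v$ of levels $i_1\ge\dots\ge i_v$ such that*

$$\mathbb P(b_1,\dots,b_v\in S)\le\Delta\,\rho_0\,\rho_{i_2}\cdots\rho_{i_v}.\tag{11}$$

*Then $S$ has a uniform subset of this type with probability $O(\Delta)$. Hence the type contributes at most $Q^{p(\theta-1)+O(\eta)}\Delta$ to $\mathcal M$.*

*Proof* Note that (11) is a deterministic property of a list. Let $S'$ be of the given type. Choose $b_0$ uniformly from $S'$. For each broad level, choose $N$ points independently and uniformly from the part of $S'$ in the interval of that level containing $b_0$. With probability $\gg1$ these all form pools, as we see by using every second occupied child.

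There are $O(1)$ possibilities for the set of positions that is extracted. So one fixed set of positions satisfies (11) with probability $\gg1$. For these positions, $b_1$ is uniform in $S'$. Given $b_1$, the other $b_m$ are independent and uniform in the part of $S'$ in the level $i_m$ interval containing $b_1$.

Put $\mathcal N=Qh_0\prod_{m\ge2}Qh_{i_m}$ and $\rho=\rho_0\rho_{i_2}\cdots\rho_{i_v}$. We have shown that $S$ contains $\gg\rho\mathcal N$ lists of this shape that satisfy (11). The grid contains $O(\mathcal N)$ lists of this shape, so the expected number that satisfy (11) and lie in $S$ is $O(\Delta\rho\mathcal N)$. Apply Markov's inequality and sum over the sets of positions. ∎

**Case (c).** By (b) we may assume $t\ge2$, so that $p\ge144$. Let $\mathcal E$ consist of $1,3,\dots,2i_0+1$ and all even $e$ with $0\le e\le t-1$. Then

$$N\le\tfrac98\sqrt p+1,\qquad N+1+2t\le\tfrac{13}8\sqrt p.$$

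Apply Lemma 2.5 with $L'=L$ and all broad levels. We have $\gamma=1-O(\eta)$ and $\gamma-\alpha-\beta\le u+O(\eta)$. Since $e_j\ge j-1$,

$$G_{t-1}(1)\le\sum_{0\le e\le t-1}(t-1-e).$$

In Lemma 2.1(i) the even exponents now cancel, because $(t-e\alpha)-(t-1-e)=1+e-e\alpha$. So the list lies in $S$ with probability at most $Q^{-H'+O(\eta)}$, where

$$H'=\sum_{j=1}^{i_0+1}\big(t-(2j-1)\alpha\big)_+-\sum_{j\ge1}(t-2j)_+-\binom N2u.$$

The list has at most $Nt+1+N$ points. By (10) and Lemma 2.6, the type contributes at most $Q^{-E+O(\eta)}$, where

$$E=p\alpha+\sum_{j=1}^{i_0+1}\big(t-(2j-1)\alpha\big)_+-\sum_{j\ge1}(t-2j)_++u\Big(p-\frac{N(N+1+2t)}2-1\Big).$$

The last bracket is at least $\frac{11}{128}p-\frac{13}{16}\sqrt p-1$, which is positive for $p\ge144$. The first two terms together are at least $kt+(p-k^2)\alpha$ for both $k=i_0$ and $k=i_0+1$, hence at least $2\lambda t$ by (2). Therefore, with $r=\lfloor t/2\rfloor$,

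$$Q^{-E}\le n^{-\lambda+r/2}Q^{-r(r+1)}\le Z^*.$$

**Case (d).** Here $t=8\sqrt p$. It suffices to verify (11) with $\Delta=Q^{-p\theta+O(\eta)}$. We use $\mathcal E=\{1,3,\dots,2N-1\}$, with $N$ chosen below.

Call a list *free* if all $\sigma_m\ge Q^{1-O(\eta)}$. A free list of $v$ points lies in $S$ with probability at most $Q^{-v+O(\eta)}$. By Lemma 2.1(ii), a pool of level $i$ is free if $2N\gamma_i\le t-1$.

If some broad level has $2p\gamma_i\le t-1$, take $N=p$ and the pool of that level. Then (11) follows from $Q\rho_i\ge Q^\theta$.

Otherwise, choose $y\in\{1,\frac12,\frac14,\dots\}$ such that a proportion at least $y/2$ of the broad levels has $\gamma_i\in(y/2,y]$. This is possible because $\sum y/2=1$. Let $\mathcal B$ be the set of these levels, and put

$$L'=1+\max\mathcal B,\qquad N=\Big\lfloor\frac{t-1}{2y}\Big\rfloor<p.$$

Then $\beta\ge\theta y/2-O(\eta)$. Up to $O(\eta)$, no term of $G_t(\alpha)$ or $G_{t-1}(\gamma)$ is truncated at zero. So in Lemma 2.5 we have $H=N+\binom N2\beta+O(\eta)$.

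Dropping the last $N$ points leaves a free list of length at least $\binom N2\beta-O(\eta)$. A single pool from $\mathcal B$ is a free list of length $N$. Take the longer of the two, of length $v$. By (10), it satisfies (11) with $Q^{-(v-1)y/2+O(\eta)}$ in place of $\Delta$.

Now $v-1\ge v(N-1)/N$ and $(N-1)y\ge(t-5)/2$. Hence

$$\frac{(v-1)y}2\ge\frac{\theta\,(N-1)^2y^2}8-O(\eta)\ge\frac{\theta\,(t-5)^2}{32}-O(\eta)\ge p\theta-O(\eta),$$

where the last step uses $p\ge5$. This verifies (11).

Since $\eta$ is arbitrary, (3) holds in cases (c) and (d), and the Main Theorem is proved. ∎

**Remark** Let $(x_\nu,y_\nu)$, $\nu\le n$, be independent samples from the true distribution, where the input has a density with compact support. Define $\hat F(n,Q)$ as $F(n,Q)$, with $e^{-nK(w)}$ replaced by the likelihood ratio

$$\exp\sum_\nu\Big(y_\nu f(x_\nu,w)-\tfrac12f(x_\nu,w)^2\Big).$$

Newton interpolation of $s\mapsto\tanh(\sqrt s\,x)/\sqrt s$ at $b_1^2,\dots,b_p^2$ gives

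$$f(x,w)=\sum_{i=1}^pc_i\,g_i(x,b),\qquad c_i=\sum_ma_mb_m\prod_{l<i}(b_m^2-b_l^2).$$

These $c_i$ are the quantities used in [1]. They are related to the $\mu_j$ by a unitriangular polynomial matrix, so $\sum c_i^2\asymp K$ on the support of $\psi$. Each $g_i$ is analytic and vanishes to order exactly $2i-1$ at $x=0$. Hence the Gram matrix of the $g_i$ is positive definite, uniformly for bounded $b$.

By the uniform law of large numbers, $\sum_\nu f(x_\nu,w)^2\asymp nK(w)$ on the whole support of $\psi$, with probability tending to one. Sobolev's inequality in $b$ gives $\sup_b|\sum_\nu y_\nu g_i(x_\nu,b)|=O_P(\sqrt n)$. So there are constants $C_1,C_2>0$ such that, uniformly in $Q$,

$$F(C_1n,Q)-O_P(1)\le\hat F(n,Q)\le F(C_2n,Q)+O_P(1).$$

Multiplying $n$ by a constant changes $Z^*$ by a bounded factor. Thus the Corollary and the main terms above hold for $\hat F$ in probability.
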